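# Asymptotic Properties of the Weights of Neural Network Sieve Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network with redundant hidden units has unidentifiable parameters, so the asymptotic theory of neural network sieve estimators has concentrated on the fitted function. We ask whether the fitted network nevertheless contains the true hidden units. For Gaussian errors, in every dimension and for every fixed number of redundant units, we show that it does. Unpenalized least squares matches each true unit by exactly one fitted unit at the rate $n^{-1/2}$, and the slopes of all other units diverge. With one redundant unit, the matched weights are asymptotically normal and efficient. We then let the width $r_n$ grow polynomially, for one covariate and errors with tail index $\nu$. For $2<\nu<4$, the true units are recovered up to the critical width $n^{(\nu-2)/(2\nu-2)}$, and this exponent is sharp. Below it, with an even number of redundant units, the weights are asymptotically normal at the slower rate $r_n/\sqrt n$.

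*Keywords:* Loss of identifiability, overparametrization, least squares.

## 1 Introduction

Neural networks are usually fitted with more hidden units than the problem requires, which is a basic obstacle to inference about their weights. Consider the model
$$y_i=f_0(x_i)+\epsilon_i,\qquad f_0=\alpha_0^*+g_{\theta_0},\qquad g_\theta(x)=\sum_{j=1}^k\alpha_j\sigma(\gamma_j^Tx+\gamma_{0,j}).$$
Here $\sigma(z)=1/(1+e^{-z})$, the design points lie in $\mathcal X=[0,1]^d$, and the errors are i.i.d. with mean zero and variance $\sigma_0^2>0$.

We call $\sigma(\gamma^Tx+\gamma_0)$ a *unit*, $(\gamma,\gamma_0)$ its *hidden weights* and $|\gamma|$ its *slope*. To *flip* a unit is to rewrite it using $\sigma(z)=1-\sigma(-z)$. The true network has $k\ge1$ units and is irreducible: its output weights and slopes are nonzero, and its hidden weights are distinct up to sign.

Shen, Jiang, Sakhanenko and Lu (2019) minimize $\mathbb Q_n(f)=n^{-1}\sum_i(y_i-f(x_i))^2$ over the sieve
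$$\mathcal F_r=\Big\{\alpha_0+\sum_{j=1}^r\alpha_j\sigma(\gamma_j^Tx+\gamma_{0,j}):\ \sum_{j=0}^r|\alpha_j|\le V_n,\ \max_j\|(\gamma_j,\gamma_{0,j})\|_1\le M_n\Big\},$$
where $V_n,M_n\to\infty$. They point out that for $r>k$ a continuum of parameters represents $f_0$, since a true unit can be split or a unit can receive weight zero. They conclude that the parameter estimators are inconsistent, and they study the fitted function instead.

Earlier results on the parameters avoid this situation. White and Racine (2001) assume that the true parameter is unique. Rynkiewicz (2008, 2013) works on a compact parameter set, where he selects $k$ by a penalty and finds the limit law of the residual sum of squares. For the related mixtures of experts, also on a compact set, Nguyen, Ho and Rinaldo (2024) obtain the bound $(\log n/n)^{1/4}$ for components that are fitted more than once.

For unbounded weights, the known results describe overfitting. Following an idea of Hartigan (1985), Fukumizu (2003) showed that the likelihood ratio diverges with one redundant unit, and has order at least $\log n$ with two. Hagiwara and Fukumizu (2008) related this divergence to the size of the weights.

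In this paper we ask whether the sieve estimator contains the true units. Let $\hat f_n\in\mathcal F_r$ be any measurably parametrized network with $\mathbb Q_n(\hat f_n)\le\inf_{\mathcal F_r}\mathbb Q_n+o_p(n^{-1})$, and order its $r$ units by increasing slope. We say that $\hat f_n$ **recovers** $f_0$ if, in probability,

- the parameter vector $\hat\theta_n$ of the first $k$ units converges to $\theta_0$, after permuting and flipping these units;
- the slope of the $(k+1)$th unit tends to infinity.

Recovery turns out to be a consequence of overfitting. A spare unit reduces the loss more by fitting noise than by helping to describe $f_0$. Least squares therefore spends as few units as possible on $f_0$, as if the width were penalized. To our knowledge, neither this effect nor the resulting rates and limit laws have been established before.

Section 2 gives identifiability results that are uniform over unbounded weights. Sections 3 and 4 prove recovery and the rate $n^{-1/2}$ for fixed $r$. Section 5 finds the critical width, and Section 6 derives the limit laws.

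*Notations:* $\|\cdot\|$ is the norm of $L^2(\mathcal X)$, $\|\cdot\|_n$ is the empirical norm, and $\mathrm{sd}(v)=\min_c\|v-c\|$. We write $\dot g=\nabla_\theta g_\theta|_{\theta_0}$. The *gain* of a function $f$ is $G(f)=n[\mathbb Q_n(f_0)-\mathbb Q_n(f)]$. Constants $c,C$ do not depend on $n$, and "whp" means with probability tending to one.

## 2 Identifiability

Let $\mathcal N(q,K)$ be the set of linear combinations of $1$ and at most $q$ units of slope at most $K$. Output weights and biases are unrestricted. The first two propositions are elementary relatives of Turán's lemma on exponential sums.

**Proposition 2.1.** *Given $q,K,\rho$, there is $C$ such that $\|v\|_{C^2(\mathcal X)}\le C\|v\|_{L^2(U)}$ for all $v\in\mathcal N(q,K)$ and all balls $U\subset\mathcal X$ of radius at least $\rho$.*

*Proof.* Flip the units $\sigma(z_j)$ so that their biases are nonpositive. Then $v=E/\prod_j(1+e^{z_j})$, where the denominator is at least one and has bounded derivatives. The numerator is a combination of $N\le2^q$ exponentials $e^{\mu^Tx}$ with $|\mu|\le qK$. It solves
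$$\prod_\mu(\partial_i-\mu_i)E=0,\qquad i=1,\dots,d.$$
A solution of this system is entire, and is determined by its derivatives at $0$ of order less than $N$ in each variable. It depends continuously on these derivatives and on the $\mu$'s, locally uniformly on $\mathbb C^d$. A nonzero solution cannot vanish on a ball, so the result follows by compactness. ∎

**Proposition 2.2.** *Given $q,K$, there are $K',c>0$ with the following property. Let $v\in\mathcal N(q,K)$. Let $u$ be a combination of $1$ and at most $q$ functions, each a half-space indicator or a unit of slope at least $K'$. Then $\|v+u\|\ge c\,\mathrm{sd}(v)$.*

*Proof.* Choose a ball in $\mathcal X$ of radius $c$ that meets none of the hyperplanes of $u$. Choose a unit vector $e$ with $|\gamma^Te|\ge c|\gamma|$ for all units of $u$. After flipping and moving constants into $v$, we may assume that on the ball the indicators vanish and these units have negative arguments. Write $u=u_++u_-$ there, according to the sign of $\gamma^Te$.

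On the ball, $u_+=E/D$ with $1\le D\le2^q$. Here $E$ combines at most $N=2^q$ exponentials, all with $\mu^Te\ge cK'$. If $T$ is translation by $he$, then $\prod_\mu(I-e^{-h\mu^Te}T)E=0$. Hence
$$|E(x)|\le Ce^{-chK'}\sum_{l=1}^N|E(x+lhe)|.$$
Take a small fixed $h$ and balls $U_l=U_0+lhe$, $|l|\le N$, of small fixed radius inside the first ball. Put $a_\pm=\max_l\|u_\pm\|_{L^2(U_l)}$.

For any $\eta\in(0,1/2)$ and large $K'$, we get $\|u_+\|_{L^2(U_l)}\le\eta a_+$ for $l\le0$. Symmetrically, $\|u_-\|_{L^2(U_l)}\le\eta a_-$ for $l\ge0$. With $b=\|v+u\|+\|v\|$, it follows that $a_\pm\le b+\eta a_\mp$, so $a_\pm\le2b$. Proposition 2.1 on $U_0$ now gives $c\|v\|\le\|v+u\|+4\eta b$. Taking $\eta$ small completes the proof. ∎

The next lemma is a stable form of the uniqueness theorem of Sussmann (1992). The use of complex poles follows Fefferman (1994), and the linear independence in (ii) is due to Fukumizu (1996).

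**Lemma 2.1.** *(i) Let $h_n$ be combinations of boundedly many units and half-space indicators, with $\mathrm{sd}(h_n-f_0)\to0$. Then the hidden weights of each true unit are approached, up to sign, by those of a unit of $h_n$.*

*(ii) The constant $1$ and the components of $\dot g$ are linearly independent. Moreover, $\mathrm{sd}(g_\theta-g_{\theta_0})\ge c|\theta-\theta_0|$ whenever the hidden weights in $\theta$ are close enough to the true ones.*

*Proof.* Suppose that a true unit is missed along a subsequence. We may assume that each slope is bounded or tends to infinity. Let $v_n$ be the part of $h_n-f_0$ with bounded slopes, centered to have mean zero. By Proposition 2.2, $\|v_n\|\to0$.

Pass to a further subsequence and group the units of $v_n$. Group $0$ contains the constant and the units whose slope tends to zero or whose bias diverges, flipped to have nonpositive bias. Every other group $j$ consists of the units whose arguments, after flipping, converge to one nonconstant affine function $z_j$. The $z_j$ are distinct up to sign.

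Let $v_{n,j}$ be the sum over group $j$, and let $s_n=\max_j\|v_{n,j}\|$. The missed unit is alone in its group, so $s_n\ge c$. By the proof of Proposition 2.1, we may assume that $v_{n,j}/s_n\to w_j$. The $w_j$ sum to zero and are not all zero.

Restrict to a generic line through $\mathcal X$, with coordinate $t$. The denominator of group $0$ tends to a positive constant, so $w_0$ is entire. For a group $j\ne0$ with $q_j$ units, the limiting differential equation gives
$$w_j=(1+e^{z_j})^{-q_j}\sum_{l=1}^{q_j}p_l(t)e^{lz_j}$$
with polynomials $p_l$. This is a polynomial in $t$ and $\sigma(z_j)$ that is divisible by $\sigma(z_j)$. If it is nonzero, it has a pole at all but finitely many poles of $\sigma(z_j)$.

Among the nonzero $w_j$ with $j\ne0$, choose one for which $z_j=b(t-t_0)$ has the largest $|b|$. It has poles at $t_0+i\pi p/b$ for all large primes $p$. Suppose $\sigma(b'(t-t_0'))$, with $0<|b'|\le|b|$, shares two of them. Then $t_0'=t_0$ and $b'/b$ is an integer, so its argument is $\pm z_j$. Thus the other groups cannot cancel all these poles, a contradiction.

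The same argument gives the linear independence. If the hidden weights are within $\varepsilon$ of the true ones, then $g_\theta-g_{\theta_0}=\dot g^T(\theta-\theta_0)+O(\varepsilon|\theta-\theta_0|)$, which completes (ii). ∎

By an affine change of variables, these results also hold on any fixed subcube.

## 3 Consistency

In this section and the next, we assume the following condition.

**(C1)** The errors are Gaussian and $r>k$ is fixed. For some $a>0$ and all large $n$, we have $n^a\le V_n\le n^{1/a}$ and $M_n\ge n^a$, and the proportion of design points in any box of $\mathcal X$ is within $n^{-a}$ of its volume.

The design condition holds for regular grids, and almost surely for i.i.d. uniform points. Put
$$Z(u)=n^{-1/2}\sum_i\epsilon_iu(x_i),\qquad \Gamma(u)=2Z(u)-\|u\|^2,$$
and note that $G(f_0+u/\sqrt n)=2Z(u)-\|u\|_n^2$.

Let $\mathcal U$ consist of the combinations of $1$, the components of $\dot g$, at most $4r$ units and at most $4r$ half-space indicators. Its subgraphs form a family definable in the real exponential field, and therefore have finite VC dimension (Macintyre and Sontag, 1993). The polynomial covering bound and the entropy integral (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8) give, for $B\ge1$,
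$$\mathbb E\sup\{|Z(u)|:u\in\mathcal U,\ \|u\|_n\le1,\ \max_i|u(x_i)|\le B\}\le C\sqrt{\log(eB)}.\tag{3.1}$$
The choice $B=\sqrt n$ shows that $|Z(u)|\le O_p(\sqrt{\log n})\|u\|_n$ uniformly on $\mathcal U$.

We next locate a gap among the scales of $\hat f_n$. Let $\Lambda=\log\log n$ and $\delta_i=\exp(-\Lambda^{i+2})$. Consider the reciprocal slopes of the fitted units. Consider also the inradii of the cells into which any subset of their hyperplanes cuts $\mathcal X$. These are at most $r+3^r$ numbers, so some interval $[\delta_{i+1},\delta_i)$ with $0\le i\le r+3^r$ contains none of them. For the first such $i$, put
$$\delta=\delta_i,\qquad\delta_*=\delta^{\sqrt\Lambda},\qquad\delta'=\delta^\Lambda.$$
All three are $n^{-o(1)}$ and are smaller than every fixed power of $1/\log n$. There are boundedly many possible values of $\delta$, so probability bounds may be proved for each separately.

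Every fitted unit is either *gentle*, with slope at most $1/\delta$, or *steep*, with slope above $1/\delta'$. Let $p$ be the number of gentle units. Every cell cut out by the steep hyperplanes is either *large*, with inradius at least $\delta$, or has inradius below $\delta'$.

For a steep unit $\sigma(z_j)$, let $\chi_j=1\{z_j>0\}$. Select some of the $\chi_j$ so that, restricted to the large cells, they and $1$ form a basis of the span of $1$ and all the $\chi_j$. Let $S$ be the span of $1$ and the selected indicators, and let $\mathcal M=\mathcal N(2r,1/\delta_*)+S$.

Take $\hat s\in S$ equal to $\sum_{\rm steep}\hat\alpha_j\chi_j$ on the large cells, and define
$$\hat w=\sqrt n\Big(\sum_{\rm steep}\hat\alpha_j\sigma(z_j)-\hat s\Big),\qquad \hat u=\sqrt n(\hat f_n-f_0)-\hat w\in\mathcal M.$$
Call $u\in\mathcal M$ *admissible* if $\|u\|\le\log n$ and $f_0+u/\sqrt n$ is an element of $S$ plus at most $p$ units, whose output weights are bounded by a fixed constant and whose hidden weights satisfy the sieve constraint.

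**Lemma 3.1.** *Under (C1), $\|\hat u\|=O_p(\sqrt{\log n})$ and $\Gamma(\hat u)\le O_p(\log(1/\delta))$. Uniformly over admissible $u$,*
$$\Gamma(u)\le\Gamma(\hat u)+o_p(1).\tag{3.2}$$

*Proof.* Let $u=v+s$, where $v\in\mathcal N(2r,K)$, $K\in\{1/\delta,1/\delta_*\}$ and $s=\sum s_j\chi_j\in S$. We claim that
$$\|u\|_\infty+\|\nabla v\|_\infty+\sum_j|s_j|\le K^C\|u\|.\tag{3.3}$$
Each subcube of side $1/K$ contains a ball of radius $c/K$ on which $s$ is constant. Proposition 2.1, rescaled, therefore bounds $\nabla v$, and hence $\|s+v(0)\|$. Large cells have volume at least $c\delta^d$, so the values of $s+v(0)$ on them are bounded as well. Cramer's rule for a 0–1 matrix then bounds the coefficients, which proves (3.3).

Cutting $\mathcal X$ into boxes of side about $n^{-a/(2d)}$ and using (3.3), we obtain
$$\big|\|u\|_n^2-\|u\|^2\big|\le n^{-c}\|u\|^2,\qquad u\in\mathcal M.$$
Since $\Gamma(\hat u)\le Z(\hat u)^2/\|\hat u\|^2$, the bound on $\Gamma(\hat u)$ follows from (3.1) with $B=\delta^{-C}$.

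Let $\Theta$ be the $\sqrt{\delta'}$-neighborhood of the steep hyperplanes and the faces of $\mathcal X$. It contains every cell that is not large, and a proportion $O(\sqrt{\delta'})$ of the design. Outside $\Theta$ we have $|\hat w|\le\sqrt nV_ne^{-1/\sqrt{\delta'}}$. As $\delta_*^{-C}\delta'^{1/4}=o(\delta)$, (3.3) gives
$$|\langle u,\hat w\rangle_n|\le\delta\|u\|(1+\|\hat w\|_n),\qquad u\in\mathcal M.$$
From $G(\hat f_n)\ge-o_p(1)$ we get $\|\hat u+\hat w\|_n=O_p(\sqrt{\log n})$. The same bound therefore holds for $\hat u$ and $\hat w$ separately. Consequently, uniformly for $u\in\mathcal M$ with $\|u\|\le\log n$,
$$G\big(f_0+(u+\hat w)/\sqrt n\big)=G(f_0+\hat w/\sqrt n)+\Gamma(u)+o_p(1).\tag{3.4}$$

It remains to turn the function on the left into a member of the sieve when $u$ is admissible. By (3.3), its indicators have coefficients at most $\delta_*^{-C}/\sqrt n$. The function $f_0+\hat u/\sqrt n$ is bounded, so the constant term of $\hat s$ has absolute value at most $|\hat\alpha_0|+\sum_{\rm gentle}|\hat\alpha_j|+C$. The absolute coefficients of $\hat w/\sqrt n$ thus sum to at most $V_n+C$.

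Multiply $\hat w$ by $1-C'/V_n$, with $C'$ large, and replace each indicator by its steep unit. The result belongs to $\mathcal F_r$. It differs from the original function by $O_p(\delta/\sqrt n)$ in empirical norm, so its gain differs by $o_p(1)$. Comparing with $\hat f_n$ proves (3.2). ∎

**Theorem 3.1.** *Under (C1), $\hat f_n$ recovers $f_0$.*

*Proof.* We use the device of Hartigan and Fukumizu, testing the noise against many nearly orthogonal functions.

Suppose first that $p\ge k+2$. Let $x^{(1)}$ be the first coordinate and $b=\sqrt{\delta_*}$. For integers $0\le l<1/b-1$, let $\psi_l$ be the function
$$\sigma\big((x^{(1)}-lb)/\delta_*\big)-\sigma\big((x^{(1)}-(l+1)b)/\delta_*\big)$$
normalized in $L^2$. These functions are at mutual empirical distance at least one. By Sudakov's minoration and Gaussian concentration, whp some $l$ has $Z(\psi_l)^2\ge c\sqrt\Lambda\log(1/\delta)$. The function $u=Z(\psi_l)\psi_l$ is admissible and has $\Gamma(u)=Z(\psi_l)^2$, which contradicts Lemma 3.1. Hence $p\le k+1$ whp.

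Lemma 2.1(i), applied to $f_0+\hat u/\sqrt n$, shows that the hidden weights of $k$ gentle units converge to the true ones. If $p=k+1$, call the other gentle unit $\phi$.

Fix $K$ larger than the true slopes, and consider the event that $\phi$ exists and has slope at most $K$. Let $P_S$ be the $L^2$ projection on $S$. Then $u^\perp=\hat u-P_S\hat u$ equals $v-P_Sv$ for a centered $v\in\mathcal N(2k+1,K)$. Proposition A.1 in the Appendix and Propositions 2.1 and 2.2 give
$$\|u^\perp\|_\infty\le C\|v\|_\infty\le C\|v\|\le C\|u^\perp\|.\tag{3.5}$$
By (3.1), $\Gamma(\hat u)=\Gamma(P_S\hat u)+\Gamma(u^\perp)\le\Gamma(P_S\hat u)+O_p(1)$.

Fix $N$. For $1\le i\le N$, let $t_i=(\log n)^{-8i}$, let $\varphi_i$ be $\sigma(-x^{(1)}/t_i)$ normalized in $L^2$, and let $\xi_i=Z(\varphi_i)$. The $\xi_i$ are asymptotically i.i.d. $N(0,\sigma_0^2)$. Since $P_S\hat u$ is constant on each of at most $2^r$ cells $Q$,
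$$|\langle P_S\hat u,\varphi_i\rangle|\le C\|\hat u\|\sum_Q\min\{|Q|/t_i,\ t_i/|Q|\}^{1/2}.$$
For each cell, the minimum exceeds $(\log n)^{-4}$ for at most one $i$. Thus, for all but $2^r$ indices, the admissible function $P_S\hat u+\xi_i\varphi_i$ satisfies
$$\Gamma(P_S\hat u+\xi_i\varphi_i)=\Gamma(P_S\hat u)+\xi_i^2+o_p(1).$$
By (3.2), these $\xi_i^2$ are bounded, up to $o_p(1)$, by a tight variable that does not depend on $N$. As $N$ is arbitrary, the event has probability tending to zero.

So the slopes of all but $k$ units diverge. Proposition 2.2 and Lemma 2.1(ii) now give $\sqrt n|\hat\theta_n-\theta_0|\le C\|\hat u\|$ whp, which completes the proof. ∎

**Remark 3.1.** By a diagonal argument, exact minimizers also recover $f_0$ when $r_n\to\infty$ sufficiently slowly.

## 4 Rate of Convergence

The last proof gives the rate $\sqrt{\log n/n}$. We now remove the logarithm. Let $S'$ be the span of $S$ and $\phi$, with $S'=S$ if $p=k$. Let $\Pi$ be the $L^2$ projection on $S'$, and let $I_\Pi$ be the Gram matrix of $\dot g-\Pi\dot g$.

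**Theorem 4.1.** *Under (C1), $|\hat\theta_n-\theta_0|=O_p(n^{-1/2})$, and*
$$\sqrt n(\hat\theta_n-\theta_0)=I_\Pi^{-1}Z(\dot g-\Pi\dot g)+o_p(1).\tag{4.1}$$

*Proof.* Put $v_h=\sqrt n(g_{\theta_0+h/\sqrt n}-g_{\theta_0})$, $v_h^\perp=v_h-\Pi v_h$ and $\hat h=\sqrt n(\hat\theta_n-\theta_0)$. Then $\hat u=\Pi\hat u+v_{\hat h}^\perp$.

For bounded $h$, we may apply (3.2) to $u=\Pi\hat u+v_h^\perp$. Only the coefficient $b$ of $\phi$ in $u$ needs checking. Flip $\phi$ so that it is at most $1/2$ somewhere. Its slope is at least one whp, and $\|b\nabla\phi\|_\infty\le n^{o(1)}$ by (3.3).

- If $\sup\phi\ge n^{-1/4}$, this gives $b/\sqrt n\to0$, as required.
- Otherwise, raise the bias until $\sup\phi=n^{-1/4}$ and rescale $b$. This multiplies $b\phi$ by $1+O(n^{-1/4})$ and changes $\Gamma(u)$ by $o_p(1)$.

By orthogonality, (3.2) becomes
$$\Gamma(v_h^\perp)\le\Gamma(v_{\hat h}^\perp)+o_p(1).\tag{4.2}$$
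Since the slope of $\phi$ diverges, the argument for (3.5) applies to $v_{\hat h}^\perp$. Hence $Z(v_{\hat h}^\perp)=O_p(\|v_{\hat h}^\perp\|)$. Taking $h=0$ in (4.2) gives $\|v_{\hat h}^\perp\|=O_p(1)$.

Proposition 2.2 and Lemma 2.1(ii) now show that $\hat h=O_p(1)$, and that whp the eigenvalues of $I_\Pi$ are bounded below. Uniformly for bounded $h$,
$$\Gamma(v_h^\perp)=2h^TZ(\dot g-\Pi\dot g)-h^TI_\Pi h+o_p(1).$$
The linear coefficient is $O_p(1)$ by (3.1) and Proposition A.1. Taking $h$ in (4.2) to be the maximizer of this quadratic proves (4.1). ∎

## 5 Critical Width

We now let the width grow polynomially. Two units can interpolate one large error, and the same two units can also change the level of the fitted function. Many such pairs form a staircase, which eventually makes the true units dispensable. We locate this transition under the following condition.

**(C2)** We have $d=1$ and $x_i=i/n$. The errors have a symmetric density comparable to $(1+|t|)^{-\nu-1}$, where $\nu>2$. For some constant $b$, we have $n^2\le V_n\le n^b$ and $M_n\ge n^2$. The width is $r=r_n\asymp n^\beta$, with $0<\beta<\min\{1/3,\,2/(\nu+2)\}$.

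Student's $t_\nu$ errors are an example. Put
$$\tau=(n/r)^{2/\nu},\qquad\beta^*=\frac{\nu-2}{2\nu-2}.$$
The ratio $\tau r^2/n$ tends polynomially to zero if $\beta<\beta^*$, and to infinity if $\beta>\beta^*$.

We identify $x_i$ with $i$. In this section, $\langle\cdot,\cdot\rangle_E$ and $|\cdot|_E$ are the Euclidean inner product and norm over an index set $E$. Thus $G(f)=2\langle\epsilon,u\rangle-|u|^2$ for $u=f-f_0$. The symbol $\lessapprox$ hides a power of $\log n$, and $L=\log^2n$. Errors smaller than every power of $1/n$ are omitted, since they contribute $o(1)$ to all gains.

The *core* of a unit $\sigma(\gamma(i-t))$ is the interval with center $t$ and radius $1+L/|\gamma|$, or $\mathbb R$ if the unit is constant. On each side of its core, the unit is constant up to $e^{-L}$. To the cores of $f$ we add $[0,2]$ and $[n-1,n+1]$. Let $\rho(i)$ be the least $\rho$ for which $[i-\rho,i+\rho]$ contains two of these cores. The function $\rho$ is 1-Lipschitz.

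**Lemma 5.1.** *Assume (C2). There is a power $R$ of $\log n$ such that, whp, every $f\in\mathcal F_r$ has a set $E\supset\{\rho>R\}$ with*
$$G(f)\le\sum_i\omega_i\epsilon_i^2-\Delta(f)+1,$$
*where $\omega_i=\min\{1,R/\rho(i)\}$ and $\Delta(f)=\frac12|u|_E^2+|\epsilon-u|_{E^c}^2$.*

*Proof.* Let $\rho=\rho(i)\ge L^{10}$. We first find an interval $J$ that contains $i$, lies within distance $\rho/L^2$ of $i$, and satisfies
$$\max_J|u|+\mathrm{TV}_J(u)\lessapprox\rho^{-1/2}|u|_J,\tag{5.1}$$
where TV denotes total variation.

By Markov's inequality for derivatives, a polynomial of degree at most $\log n$ has at least half its maximal modulus on a subinterval of relative length $1/(4L)$. It therefore satisfies (5.1) on any interval of length at least $\rho/L^6$. This remains true if a subinterval of relative length $1/(8L)$ is omitted from the norm on the right.

Start with $J=[i-\rho/L^2,i+\rho/L^2]\cap[1,n]$. Units whose cores miss $J$ are constant on it. The true units, and units whose cores are longer than $\rho/2$, have arguments varying by $O(1/L)$ on $J$. They may be replaced by Taylor polynomials of degree $\lfloor\log n\rfloor$.

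By the definition of $\rho$, at most one other core meets $J$. If there is none, or if it is an end core, (5.1) follows. Otherwise $J$ is not truncated, and $u=P+\alpha\phi$ for a polynomial $P$ and an increasing unit $\phi$. There are three cases.

1. The core of $\phi$ has length at least $\rho/L^4$. Shrink $J$ to radius $\rho/L^6$, where $\phi$ may also be replaced by a polynomial.
2. The core is shorter and is not contained in the middle half of $J$. Shrink $J$ to its middle quarter, which misses the core.
3. The core is shorter and lies in the middle half. Apply the polynomial bound to $P$ on the core together with the part of $J$ to its left. Apply it to $P+\alpha$ on the core together with the part to its right. In both applications, omit the core from the norm. This also bounds $\alpha$.

In each case (5.1) holds.

Hoeffding's inequality, conditionally on the $|\epsilon_i|$, shows that whp
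$$\Big|\sum_{i\in I}\epsilon_i\Big|\le|\epsilon|_I\log n\quad\text{for all intervals }I.\tag{5.2}$$
Let $E$ be the union of the intervals $J$ over all $i$ with $\rho(i)>R\ge L^{10}$. Take a subcover with overlap at most two, and trim it to a partition. Summation by parts, (5.1), (5.2) and the Cauchy–Schwarz inequality give
$$\langle\epsilon,u\rangle_E\le\Big(R_0\sum_{i\in E}\epsilon_i^2/\rho(i)\Big)^{1/2}|u|_E,$$
where $R_0$ is a power of $\log n$ that does not depend on $R$.

The gain on $E$ is therefore at most $2R_0\sum_E\epsilon_i^2/\rho(i)-\frac12|u|_E^2$. We have $\rho\ge R/2$ on $E$, so $2R_0/\rho(i)\le\omega_i$ once $R\ge4R_0$. On $E^c$, the gain is $|\epsilon|_{E^c}^2-|\epsilon-u|_{E^c}^2$ and $\omega_i=1$. ∎

Let $\ell=n^\eta$ with $\eta>0$ sufficiently small, and call the points of $O=\{i:\epsilon_i^2>\tau/\ell\}$ *outliers*. Then $\mathbb P(i\in O)\asymp r\ell^{\nu/2}/n$.

Fix an integer $m\in[r/2-k,r/2]$. Let $A_0$ index the $m$ largest $\epsilon_i^2$. Let $T$ be the sum of these values and $\lambda$ the smallest of them. The following facts hold whp, by Bernstein's inequality for (a) and (d), and by first moment bounds for (b) and (c).

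- **(a)** $\sum_{i\in I}\epsilon_i^21\{\epsilon_i^2\le t\}\lessapprox|I|+t$ for all intervals $I$ and $t\in\{\tau/\ell,\tau\log n\}$.
- **(b)** All gaps $I$ of $O\cup\{0,n+1\}$ have length at least $r\ell$; this uses $\beta<1/3$. The first has length at least $n/(r\ell^\nu)$, and $\sum_I|I|^{-1}\le r^2\ell^{\nu+1}/n$.
- **(c)** $\sum_{j\in O}\epsilon_j^2\le r\tau\ell^\nu$ and $\sum_{j\in O}\sum_{i\ne j}\epsilon_i^2/|i-j|\le r\ell^\nu$.
- **(d)** $\lambda\asymp\tau$. The positions of the $\lfloor m/2\rfloor$ largest $\epsilon_i^2$ leave gaps of length $\lessapprox n/r$. Every subinterval of $[\tau/\log n,\tau\log n]$ of length $h$ contains $\lessapprox1+hr/\tau$ of the values $\epsilon_i^2$.

Say that $f$ *serves* the outlier $j$ if $\rho(j)\le\ell$, and let $A$ be the set of served outliers. For each $j\in A$, choose two *serving units* whose cores lie within distance $\ell$ of $j$. By (b), these units are distinct, so $2|A|\le r$. As functions on $[0,1]$, they have slopes at least $n^{1-\eta}$.

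**Lemma 5.2.** *Under (C2), whp every $f\in\mathcal F_r$ satisfies*
$$G(f)\le T+\lambda(|A|-m)+\frac{\tau}{\sqrt\ell}\Big(\frac r2+1-|A|\Big)-\frac12\sum_{i\in A\triangle A_0}|\epsilon_i^2-\lambda|-\Delta(f).\tag{5.3}$$

*Proof.* Consider the convex hulls of pairs of bounded cores. Select disjoint ones greedily, in order of increasing length. At most $r/2+1$ are selected; let $c_l$ be their centers. Every hull meets a selected hull that is no longer than itself. Thus $\min_l|i-c_l|\le3\rho(i)$, and
$$\omega_i\le\max_l\min\{1,\ 3R/|i-c_l|\}.$$
Assign to each $j\in A$ a center within distance $3\ell$. At most $q=r/2+1-|A|$ centers are unassigned, and $q\ge1$.

Consider first the indices $i\notin O$. For a center assigned to $j$, the minimum above is at most $6\ell/|i-j|$. By (c), the assigned centers contribute at most $6r\ell^{\nu+1}$ to $\sum\omega_i\epsilon_i^2$. This is at most $\tau/\ell$, because $\beta<2/(\nu+2)$. By (a) and a dyadic decomposition, each unassigned center contributes $\lessapprox\tau/\ell$.

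For $i\in O\setminus A$ we have $\omega_i\le R/\ell$. Each center has at most one outlier at distance less than $r\ell/2$, and for an assigned center that outlier is served. The more distant outliers contribute $\lessapprox1/(r\ell)$ per center. Hence $\sum_{O\setminus A}\omega_i\lessapprox q/\ell$.

Finally, raise $\omega_i$ to one on $A$, and write $\epsilon_i^2=\lambda+(\epsilon_i^2-\lambda)$ on $O$. The first terms sum to $\lambda|A|+\lambda\sum_{O\setminus A}\omega_i$. Since $\omega_i\le1/2$ on $O\setminus A$, the second terms sum to at most $T-m\lambda-\frac12\sum_{A\triangle A_0}|\epsilon_i^2-\lambda|$. Lemma 5.1 now gives (5.3). ∎

From now on $f=\hat f_n$. Call the units other than the serving units *remaining*. Let $\hat g$ be their weighted sum minus $f_0$, as a function on $[0,1]$.

**Lemma 5.3.** *Assume (C2), $\beta<\beta^*$ and $m=\lfloor(r-k)/2\rfloor$. Whp $|A|=m$, $\Delta(\hat f_n)\le C\tau$ and $|A\triangle A_0|\le\sqrt r\,\ell^{-1/5}$. On one of finitely many fixed intervals $U$, the oscillation of $\hat g$ is $o_p(1)$.*

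*Proof.* Add to $f_0$ two units of slope $n^2/3$ for each $j\in A_0$, centered at the indices $j\pm\frac12$, so as to interpolate $\epsilon_j$. This network belongs to $\mathcal F_r$ whp and has gain $T$. By (5.3), $|A|\ge m$ and $\Delta(\hat f_n)\le C\tau$. In particular, at most $k+1$ units remain.

Divide $[0,1]$ into $3(k+2)$ equal parts. One part $U$ is at distance at least $c$ from the endpoints and from the centers of the remaining units. Near $U$, the remaining units of slope above $L$ are constant.

Let $I$ be a gap of $O$ meeting $U$. Its middle half lies in $E$, and $u-\hat g$ is constant there. Its length is at least $r\ell$ and at most $n/L$. Proposition 2.1, rescaled to $I$, and a Riemann sum give $\mathrm{osc}_I(\hat g)\le C|I|^{-1/2}|u|_{I\cap E}$. By (b),
$$\mathrm{osc}_U(\hat g)\le C\Big(\sum_I|I|^{-1}\Big)^{1/2}|u|_E\le C\big(\tau r^2\ell^{\nu+1}/n\big)^{1/2}\to0.$$
By Lemma 2.1(i), at least $k$ units remain. Hence $|A|=m$, and (5.3) gives
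$$\sum_{A\triangle A_0}|\epsilon_i^2-\lambda|\le C\tau/\sqrt\ell.\tag{5.4}$$
If this sum has $s\ge1$ terms, half of them are at most $2C\tau/(s\sqrt\ell)$. By (d), $s\lessapprox1+r/(s\sqrt\ell)$, which proves the bound on $|A\triangle A_0|$. ∎

To describe the gain as a function of the remaining units, let $W$ be the set of indices within distance $2\ell$ of $A$. Call the components of its complement *segments*. For $g\in C^2[0,1]$, put $\|g\|_*=\|g'\|_\infty+\|g''\|_\infty$.

Take the combination of $1$ and one serving unit per point of $A$ that equals, on each segment, the average of $g$ over that segment. Let $Dg$ be $g$ minus this combination, and set
$$F[g]=\hat f_n+D(g-\hat g),\qquad \mathcal J=\int_0^1\dot g'(x)\dot g'(x)^Tdx,$$
where the prime denotes differentiation in $x$. Thus $F[g]$ is $f_0+g$ plus a combination of $1$ and the serving units. The matrix $\mathcal J$ is invertible by Lemma 2.1(ii).

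**Lemma 5.4.** *Assume the conditions of Lemma 5.3 and fix $K$. There is a random linear functional $Y$ with $\sup_{\|v\|_*\le1}|Y(v)|=O_p(1)$ and $Y(\dot g)\xrightarrow{d}N(0,2\sigma_0^2\mathcal J)$, for which the following holds. On the event that the remaining units have slopes at most $K$, uniformly in $v\in C^2[0,1]$,*
$$G(F[rv/\sqrt n])-G(F[0])=2Y(v)-2\|v'\|^2+o_p(\|v\|_*+\|v\|_*^2).\tag{5.5}$$

*Proof.* Put $w=F[0]-f_0$, which is constant on each segment. Then
$$G(F[g])-G(F[0])=2\langle\epsilon-w,Dg\rangle-|Dg|^2,\qquad\langle w,Dg\rangle_{W^c}=0.$$
By (5.4) and (d), $A$ contains the positions of the $\lfloor m/2\rfloor$ largest $\epsilon_i^2$, and $\epsilon_i^2\le2\lambda$ outside $A$. So segments have length $\lessapprox n/r$, and $\max_i|Dg(i)|\lessapprox\|g\|_*/r$.

On the stated event, $\|\hat g\|_*=o_p(1)$ by Proposition 2.1. Fact (c) and the bound on $\Delta(\hat f_n)$ then give $|\epsilon-w|_W^2\le Cr\tau\ell^\nu$. Also $|Dg|_W^2\lessapprox\ell\|g\|_*^2/r$. Since $\tau\ell^{\nu+1}$ is polynomially smaller than $n/r^2$, the terms on $W$ belong to the remainder in (5.5).

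Define segments for $A_0$ in the same way. Let $D_0g$ be $g$ minus its segment averages on those segments, and zero elsewhere. By (a), (5.2) and summation by parts, one segment of either system contributes $\lessapprox\sqrt n\,r^{-3/2}\|g\|_*$ to the linear term. It contributes $\lessapprox nr^{-3}\|g\|_*^2$ to the quadratic term. Only $O(\sqrt r\,\ell^{-1/5})$ segments differ, so we may replace $D$ by $D_0$. Define $Y(v)=rn^{-1/2}\langle\epsilon,D_0v\rangle$.

The set $A_0$ is a uniformly random $m$-subset. Let $t_j$ be its points in $[0,1]$ and $s_j$ their spacings. The standard exponential law has third moment $6$. By the law of large numbers for uniform spacings, the measure with mass $m^2s_j^3$ at $t_j$ therefore converges weakly in probability to six times Lebesgue measure. Since $r\sim2m$,
$$\frac{r^2}n|D_0v|^2=\frac{r^2}{12}\sum_js_j^3v'(t_j)^2+o_p(\|v\|_*^2)=2\|v'\|^2+o_p(\|v\|_*^2).$$
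This proves (5.5).

Given $A_0$ and $\lambda$, the other errors are i.i.d. with the error law conditioned on $\epsilon^2<\lambda$. They are symmetric and uniformly square integrable, and their variance tends to $\sigma_0^2$. Their coefficients in $Y(\dot g)$ are $\lessapprox n^{-1/2}$, so the Lindeberg theorem gives the limit law.

The conditional variances of $Y((\cdot-t)_+)$ are $O_p(1)$, uniformly in $t\in[0,1]$. The uniform bound on $Y$ follows from $v(x)=v(0)+v'(0)x+\int_0^1v''(t)(x-t)_+dt$. ∎

We will compare $\hat f_n$ with the networks $F[g_\theta-g_{\theta_0}]$ for $\theta$ near $\theta_0$. They have $2m+k$ units, and their output weights have $\ell_1$ norm at most $V_n+O(1)$. Multiplying by $1-O(1/V_n)$ restores the constraint. By convexity, this lowers the gain by at most $O(|y|^2/V_n)=o_p(1)$.

**Theorem 5.1 (Critical Width).** *Assume (C2).*

*(i) If $\beta<\beta^*$, then $\hat f_n$ recovers $f_0$.*

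*(ii) If $\beta>\beta^*$, then for every $\eta>0$, whp at least $2\lfloor r/2\rfloor$ fitted units have slope at least $n^{1-\eta}$. In particular, recovery fails if $k\ge2$ or $r$ is even.*

*Proof.* (i) By Lemmas 5.3 and 2.1(i), the hidden weights of $k$ remaining units converge to the true ones. If $r-k$ is odd, one further unit remains, and we show that its slope diverges.

Suppose all remaining slopes are at most $K$. Proposition 2.1 gives $\|\hat g\|_*\le C\|\hat g'\|$, so (5.5) yields $G(\hat f_n)\le G(F[0])+O_p(1)$. The first segment lies in $E$, and on it $F[0]-f_0$ equals the average of $u$. By (b), the square of this average is at most $C\tau r\ell^\nu/n\to0$.

The network $F[0]$ has a spare unit. For any fixed $t$, we use it to fit a constant to the first $t$ errors. This adds $t^{-1}(\sum_{i\le t}\epsilon_i)^2+o_p(1)$ to the gain. These quantities are unbounded in $t$ by the law of the iterated logarithm. Hence the probability that all remaining slopes are at most $K$ tends to zero.

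For either parity, Proposition 2.2 and Lemma 2.1(ii), applied on $U$, now give $\hat\theta_n\to\theta_0$.

(ii) Take $m=\lfloor r/2\rfloor$. Using $2m$ units, form the step function that equals $y_j$ at each $j\in A_0$ and, on each gap of $A_0$, equals a value taken there by $f_0$. Outside $A_0$ its error $u$ satisfies $|u|^2\lessapprox n/r^2$. Conditioning as in Lemma 5.4 gives $\langle\epsilon,u\rangle=O_p(|u|)$ there. Its gain is therefore $T-o_p(\tau)$. By (5.3), $\hat f_n$ serves at least $m$ outliers whp. ∎

**Remark 5.1.** For $2<\nu<4$, the exponent $\beta^*$ lies inside the range allowed by (C2), so it is sharp. For $t_3$ errors the critical width is $n^{1/4}$. For $\nu\ge4$, the theorem gives recovery for all $\beta<2/(\nu+2)$.

## 6 Asymptotic Normality

We first show that one redundant unit has no asymptotic cost. This includes the example of one true and two fitted units that Shen et al. (2019) use to illustrate the loss of identifiability. Let $\mathcal I$ be the covariance matrix of $\dot g(X)$ for $X$ uniform on $\mathcal X$.

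**Theorem 6.1 (One Redundant Unit).** *Under (C1) with $r=k+1$,*
$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,\sigma_0^2\mathcal I^{-1}),$$
*which is the efficient law for the model in which $k$ is known.*

*Proof.* Let $v$ be a centered component of $\dot g$. By Proposition A.1, $\|\Pi v\|_\infty\le C$ whp. It suffices to show that $\|\Pi v\|=o_p(1)$. Indeed, (3.1) then gives $Z(\Pi v)=o_p(1)$, and the result follows from (4.1).

If $S'$ consists of the constants, then $\Pi v=0$. Otherwise $S'$ has an orthonormal basis $1,\psi$, and the redundant unit is either gentle or has its indicator in $S$. In the first case $\hat w=0$. In the second, $\|\hat w\|_n=O_p(\delta)$ by (3.3). In both cases, (3.4) and the proof of Theorem 4.1 give
$$G(\hat f_n)=\Gamma(\hat u)+o_p(1)\le Z(\psi)^2+O_p(1).$$
On the other hand, comparison with the networks $f_0+\xi_i\varphi_i/\sqrt n$ from Section 3 shows that $G(\hat f_n)\to\infty$ in probability. By (3.1), $\|\psi\|_\infty\to\infty$. Since $\Pi v=\langle v,\psi\rangle\psi$, we obtain $\|\Pi v\|\le C/\|\psi\|_\infty\to0$. ∎

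With many redundant units, the staircase absorbs the level of the function between outliers. Only its derivative then carries information about the weights.

**Theorem 6.2 (Growing Width).** *Under (C2), if $\beta<\beta^*$ and $r_n-k$ is even, then*
$$\frac{\sqrt n}{r_n}(\hat\theta_n-\theta_0)\xrightarrow{d}N\Big(0,\frac{\sigma_0^2}2\mathcal J^{-1}\Big).$$

*Proof.* Whp exactly $k$ units remain and their slopes are bounded, so (5.5) applies. Put $\hat v=\sqrt n\,\hat g/r$ and $\hat h=\sqrt n(\hat\theta_n-\theta_0)/r$. We have $\|\hat v\|_*\le C\|\hat v'\|$, so comparison with $F[0]$ gives $\|\hat v\|_*=O_p(1)$. By Lemma 2.1(ii), $\hat h=O_p(1)$.

For bounded $h$ and $\theta=\theta_0+rh/\sqrt n$, (5.5) becomes
$$G(F[g_\theta-g_{\theta_0}])-G(F[0])=2h^TY(\dot g)-2h^T\mathcal Jh+o_p(1).$$
Comparison with the maximizer of this quadratic gives $\hat h=(2\mathcal J)^{-1}Y(\dot g)+o_p(1)$. The result follows from Lemma 5.4. ∎

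## 7 Discussion

The full parameter vector of an overparametrized sieve estimator does not converge. Under the conditions above, however, its $k$ units of smallest slope estimate the true units one for one. A fixed number of redundant units preserves the parametric rate. Under (C2), a polynomial number of them slows the rate, and beyond the critical width they displace the true units.

Several cases are not settled here. The critical width is determined only for $d=1$ and $2<\nu<4$, and failure above it is proved only for $\beta<1/3$. For Gaussian errors we do not know whether recovery extends to polynomial widths. For fixed $r\ge k+2$ we have the expansion (4.1) but have not derived a limit law. Finally, all results concern near-global minimizers, which gradient descent need not find.

## Appendix

**Proposition A.1.** *Let $S$ be spanned by $1$, at most $q$ half-space indicators, and at most one unit of slope at least one. Then $\|P_Sv\|_\infty\le C\|v\|_\infty$, where $C$ depends only on $q$ and $d$.*

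*Proof.* Let $S_0$ be the span of $1$ and the indicators. Projection on $S_0$ is a weighted least squares fit to the cell averages of $v$, with a 0–1 design matrix. By the Cauchy–Binet formula, its solution is a convex combination of the solutions of the nonsingular square subsystems (see Ben-Tal and Teboulle, 1990). There are finitely many such matrices. So $P_{S_0}$ is uniformly bounded on $L^\infty$, and by duality on $L^1$.

Write $h^\perp=h-P_{S_0}h$. Adjoining a function $h\notin S_0$ adds to the projection a rank-one operator whose $L^\infty$ norm is $\|h^\perp\|_\infty\|h^\perp\|_1/\|h^\perp\|^2$. If $h$ is another indicator, this ratio is bounded by the first paragraph. Also $\|h^\perp\|_\infty\ge c$, again by finiteness. Thus every half-space indicator satisfies
$$\|h^\perp\|_1\le C\|h^\perp\|^2.\tag{A.1}$$

Flip the unit $\sigma(z)$ so that the midpoint of the range of $z$ is nonpositive. This range has length at least one, so it contains $[z_0-\frac12,z_0]$, where $z_0=\min\{0,\max z\}$. Put $\phi=e^{-z_0}\sigma(z)$ and $h=1\{z>z_0\}$. Then $0\le\phi\le1$ and $|\phi-h|\le e^{-|z-z_0|}$.

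Let $p$ be the density of $z(X)$ for uniform $X$, and let $\kappa$ be its minimum on the middle third of $[z_0-\frac12,z_0]$. By Brunn's theorem, $p^{1/d}$ is concave on its support. Hence $p(z)\le C\kappa(1+|z-z_0|)^d$, and
$$\|\phi-h\|_1+\|\phi-h\|^2\le C\kappa.$$
On that middle third, $d\phi/dz\ge c$. Elements of $S_0$ take at most $2^q$ values, so $\|\phi^\perp\|^2\ge c\kappa$. Together with (A.1), this yields
$$\|\phi^\perp\|_1\le C\kappa+C\|h^\perp\|^2\le C\|\phi^\perp\|^2.$$
Since $\|\phi^\perp\|_\infty\le C$, the rank-one operator associated with $\phi$ is uniformly bounded. ∎

## References

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* **139**, 165–170.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* **10**, 507–555.

Fukumizu, K. (1996). A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks* **9**, 871–879.

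Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* **31**, 833–851.

Hagiwara, K. and Fukumizu, K. (2008). Relation between weight size and degree of over-fitting in neural network regression. *Neural Networks* **21**, 48–58.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 807–810.

Macintyre, A. and Sontag, E. D. (1993). Finiteness results for sigmoidal "neural" networks. In *Proc. 25th ACM Symposium on Theory of Computing*, 325–334.

Nguyen, H., Ho, N. and Rinaldo, A. (2024). On least square estimation in softmax gating mixture of experts. arXiv:2402.02952.

Rynkiewicz, J. (2008). Consistent estimation of the architecture of multilayer perceptrons. arXiv:0802.3327.

Rynkiewicz, J. (2013). Asymptotics for regression models under loss of identifiability. arXiv:1309.3912.

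Shen, X., Jiang, C., Sakhanenko, L. and Lu, Q. (2019). Asymptotic properties of neural network sieve estimators. arXiv:1906.00875.

Sussmann, H. J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* **5**, 589–593.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

White, H. and Racine, J. (2001). Statistical inference, the bootstrap, and neural-network modeling with application to foreign exchange rates. *IEEE Trans. Neural Networks* **12**, 657–673.
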